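# How Fast Can Robustness Be Maximized? A Sharp Threshold for Neighborhood Consistency

Claude

*Autonomous unpublished manuscript*

## Abstract

Bhattacharjee and Chaudhuri measure adaptive robustness with regions $V_x^\kappa$, which reach their full size at $\kappa=1$. They show that nearest neighbors and kernel classifiers achieve Bayes optimal astuteness for each fixed $\kappa<1$. We ask whether $\kappa$ can tend to $1$ with the sample size $n$, at a speed that works for every data distribution. For the $\ell_p$ norm on $\mathbb R^d$ with $d\ge2$, we prove that a sequence $\kappa_n$ is attainable if and only if
$$1-\kappa_n=\omega\big((\log n/n)^{q/(d-1)}\big),$$
where $q=\min(p,2)$ for finite $p$ and $q=1$ for $p=\infty$. One classifier, with no tuning parameters, attains all these sequences without any assumption on the distribution. It also attains $\kappa=1$ whenever the instances have a density. In contrast, $k_n$-nearest neighbors attains no sequence tending to $1$, and kernel classifiers need $1-\kappa_n=\omega(1/\log n)$.

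## 1 Introduction

A robust classifier is usually required to be constant on a ball of fixed radius around each input. Bhattacharjee and Chaudhuri [5] replace this ball with a region that adapts to the data. Their region $V_x^\kappa$ contains the points whose distance to $x$ is less than $\kappa$ times their distance to the other class. At $\kappa=1$, these are the regions protected by their *neighborhood preserving Bayes optimal classifier*. They call a learner *neighborhood consistent* if, for each fixed $\kappa<1$, its robust accuracy tends to the Bayes accuracy.

This definition does not say how quickly full robustness is approached. A diagonal argument gives, for each distribution, a sequence $\kappa_n\to1$ along which the learner succeeds. But that sequence depends on the unknown distribution. One might expect this to be unavoidable, since even ordinary accuracy has no distribution-free rate of convergence [8].

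In this work, we show that it is avoidable, and we determine exactly which sequences are possible. Accuracy may converge arbitrarily slowly, yet the level of robustness at which it is measured can approach $1$ at a polynomial speed fixed in advance. In Euclidean space the threshold for $1-\kappa_n$ is $(\log n/n)^{2/(d-1)}$. For $\ell_1$ and $\ell_\infty$ it is $(\log n/n)^{1/(d-1)}$.

The classifiers studied in [5] are far from this threshold. Outside the support, the training points closest to a query may carry almost no signal, and they can hide informative points that lie slightly farther away. We therefore introduce the *nearest witness classifier*. It extracts from the sample a family of sets whose labels are significantly biased, and predicts with the closest such set.

In summary, for $d\geq 2$ we prove the following.

- Nearest neighbors attains no sequence $\kappa_n\to1$, and kernel classifiers attain at best a logarithmic speed (Theorem 4).
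- The nearest witness classifier attains a polynomial speed for every norm and every distribution (Theorem 6).
- For every $\ell_p$ norm, no learner does better, even if it knows the distribution of the instances (Theorem 7). In [5], a factor $\log n$ is shown to be necessary for nearest neighbors. Here one is necessary for all learners, and it is caused by label noise (Proposition 9).
- The level $\kappa=1$ is attained unless non-atomic mass lies on a hypersurface (Theorem 10).

For an arbitrary norm, our results place the threshold between those of $\ell_2$ and $\ell_\infty$. We leave open its exact value when the two exponents of Definition 3 do not agree.

## 2 Preliminaries

Fix a norm $\|\cdot\|$ on $\mathbb R^d$. We write $\rho$ for the induced distance between points or sets, with $\rho(z,\emptyset)=\infty$. Closed and open balls are $B(z,r)$ and $B^o(z,r)$.

A data distribution $\mathcal D=(\mu,\eta)$ consists of a Borel probability measure $\mu$ and a Borel function $\eta(x)=\Pr[y=+1\mid x]$ on $\operatorname{supp}(\mu)$. The support splits into $\mu^+,\mu^-,\mu^{1/2}$ according to whether $\eta$ is above, below or equal to $1/2$. For a sign $\sigma$, let $F^\sigma=\operatorname{supp}(\mu)\setminus\mu^\sigma$. We call $\mathcal D$ **tame** if its support is compact and $\eta$ is continuous.

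**Definition 1** ([5]). Let $0<\kappa\le1$. The **robustness region** of $x\in\mu^\sigma$ is
$$V_x^\kappa=\{x\}\cup\{z:\|z-x\|<\kappa\,\rho(z,F^\sigma)\}.$$
For $x\in\mu^{1/2}$, it is $\{x\}$. The **astuteness** of a classifier $f$ is
$$A_\kappa(f)=\Pr_{(x,y)\sim\mathcal D}[f(z)=y\text{ for all }z\in V_x^\kappa].$$

We include $x$ in its region because astuteness in [5] always requires $f(x)=y$.

Let $A^*$ be the Bayes accuracy, and let $d\nu=|2\eta-1|\,d\mu$. Define the **failure set**
$$E_\kappa(f)=\bigcup_\sigma\{x\in\mu^\sigma: f(z)\ne\sigma\text{ for some }z\in V_x^\kappa\}.$$
This set is Borel when $f$ is, because the strict inequality in Definition 1 is an open condition on $x$. Conditioning on $x$ gives
$$\nu(E_\kappa(f))\le A^*-A_\kappa(f)\le\mu(E_\kappa(f)).\tag{1}$$
The measures $\mu$ and $\nu$ have the same null subsets of $\mu^+\cup\mu^-$. Hence if one of the three quantities in (1) tends to $0$, all three do.

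**Non-parametric classifiers.** A learner maps a sample $(x_1,y_1),\dots,(x_n,y_n)\sim\mathcal D^n$ measurably to a classifier $f_n$, possibly using independent randomness. The $k_n$-**nearest neighbors** rule takes a majority vote of the $k_n$ closest instances, breaking distance ties without looking at the labels. A **kernel classifier** outputs the sign of $\sum_iy_iK(\|z-x_i\|/h_n)$, where $K$ is positive and non-increasing.

## 3 Attainable Levels of Robustness

We now let the level of robustness depend on the sample size.

**Definition 2.** Let $\kappa_n\in(0,1]$. A learner is **$(\kappa_n)$-consistent** on $\mathcal D$ if $A_{\kappa_n}(f_n)\to A^*$ in probability. The sequence $(\kappa_n)$ is **attainable** if some learner is $(\kappa_n)$-consistent on every distribution.

Neighborhood consistency is the case of constant sequences below $1$. Since the regions grow with $\kappa$, lowering terms of a sequence preserves consistency.

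Which sequences are attainable depends on how sharply the unit sphere can bend.

**Definition 3.** Let $1\le q\le2$. The norm is **$q$-smooth** if there is $C_0$ such that
$$\|u+h\|+\|u-h\|\le2+C_0\|h\|^q\quad\text{for all unit vectors }u\text{ and all }h.$$
It is **$q$-pointed** if there are a unit vector $e$, a linear hyperplane $H$ and $c_0>0$ such that
$$\|e+h\|\ge1+c_0\|h\|^q\quad\text{for all }h\in H\text{ with }\|h\|\le1.$$

Every norm is $1$-smooth and $2$-pointed. Each $\ell_p$ norm has both properties with the same exponent (Lemma 18).

## 4 Consistent Classifiers as $\kappa$ Tends to One

We begin with the two methods that are known to be neighborhood consistent. All proofs are in the appendix.

**Theorem 4.** Let $d\ge2$, let the norm be arbitrary, and let $\kappa_n\to1$.

1. For every sequence $(k_n)$, there is a tame distribution on which $k_n$-nearest neighbors is not $(\kappa_n)$-consistent.
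2. If a kernel classifier is $(\kappa_n)$-consistent on all tame distributions, then $(1-\kappa_n)\log n\to\infty$.

Both methods fail by trusting a vote that is nearly a coin toss. This suggests using only votes that are statistically significant.

### 4.1 Witnesses

Let $\lambda=12\log n$. Following the adaptive nearest neighbor rule of [4], call a non-empty set $I$ of sample indices **significant** if
$$\Big|\sum_{i\in I}y_i\Big|\ge\sqrt{\lambda|I|}.$$
Its **sign** is the sign of this sum.

A dyadic cube of level $j$ is a set $2^{-j}(k+[0,1)^d)$ with $k\in\mathbb Z^d$. For such a cube $Q$, let $c_Q$ be its center and let $r_Q=\sup_{x\in Q}\|x-c_Q\|$.

For $d\ge2$, fix unit vectors $u_1,u_2,\dots$ such that, for each $m$, every unit vector is within $C_1m^{-1/(d-1)}$ of one of $u_1,\dots,u_m$ (Lemma 18). For $d=1$, any unit vectors will do. The **anchors** of $Q$ are the points $a_l=c_Q+2r_Qu_l$.

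**Definition 5.** The **nearest witness classifier** is trained as follows. For each dyadic cube $Q$ of level $1,\dots,n$ that contains an instance, start with $R=\{i:x_i\in Q\}$. Then, for $l=1,\dots,n$:

1. Sort $R$ by distance from $a_l$, breaking ties by index.
2. Let the **block** $I_l$ be the shortest significant prefix of $R$. If there is none, let $I_l=R$.
3. Delete $I_l$ from $R$.

The **witnesses** are the significant blocks of all these cubes, together with the significant sets of the form $\{i:x_i=x\}$.

To classify $z$, consider its **cell**, the dyadic cube of level $j_n=\lfloor(\log_2n)/(4d)\rfloor$ containing it. If the indices of the instances in the cell form a significant set, output its sign. Otherwise, output the sign of a witness $I$ minimizing $\max_{i\in I}\|z-x_i\|$, breaking ties in a fixed order. If there is no witness, output $+1$.

The procedure uses polynomially many distance computations and does not depend on $\kappa_n$.

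### 4.2 A Sufficient Condition for Attainability

**Theorem 6.** Let $d\ge2$, let the norm be $q$-smooth, and suppose that
$$\frac{n\,(1-\kappa_n)^{(d-1)/q}}{\log n}\to\infty.\tag{$\star$}$$
Then, for every distribution, the nearest witness classifier satisfies $A_{\kappa_n}(f_n)\to A^*$ almost surely.

**Remarks.** Even for constant $\kappa$, this goes beyond [5], whose proof uses continuity of $\eta$ and a bound on the VC dimension of balls. Neither is needed here.

The proof has two parts. The geometric part shows that $m\asymp(1-\kappa)^{-(d-1)/q}$ anchors of a cube account for all attacks on its points. The statistical part bounds the mass that these anchors pass over before they find witnesses.

The deletion step is what makes the second part work. Without it, one cluster with $\eta\approx1/2$ could delay all $m$ anchors. With it, the blocks are disjoint, so their total signal is $O(\sqrt{mn\log n})$. Condition $(\star)$ says that this is $o(n)$.

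### 4.3 A Matching Lower Bound

**Theorem 7.** Let $d\ge2$ and let the norm be $q$-pointed. There is a compactly supported $\mu$ with the following property. For every sequence $(\kappa_n)$ violating $(\star)$ and every learner, there is a continuous $\eta$ such that the learner is not $(\kappa_n)$-consistent on $(\mu,\eta)$.

The distribution in this theorem does not depend on $n$. Theorems 6 and 7, together with Lemma 18, give our main result.

**Corollary 8.** Consider $\ell_p$ on $\mathbb R^d$ with $d\ge2$. Let $q=\min(p,2)$ if $1\le p<\infty$, and let $q=1$ if $p=\infty$. The following are equivalent.

1. The sequence $(\kappa_n)$ is attainable.
2. Some learner is $(\kappa_n)$-consistent on all tame distributions.
3. The nearest witness classifier satisfies $A_{\kappa_n}(f_n)\to A^*$ almost surely on every distribution.
4. $1-\kappa_n=\omega\big((\log n/n)^{q/(d-1)}\big)$.

Without label noise, the logarithm can be removed.

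**Proposition 9.** Let $d\ge2$, let the norm be $q$-smooth, and let $\eta$ be continuous with values in $\{0,1\}$. If $n(1-\kappa_n)^{(d-1)/q}\to\infty$, then $1$-nearest neighbor is $(\kappa_n)$-consistent on $(\mu,\eta)$.

### 4.4 The Full Regions

Every norm is $2$-pointed, so Theorem 7 shows that $\kappa=1$ is not attainable when $d\ge2$. The measure used in its proof spreads mass over a hypersurface. Any counterexample must do so.

By a Lipschitz hypersurface we mean the graph of a Lipschitz function over a hyperplane. For $d=1$, this is a single point.

**Theorem 10.** Let the norm be arbitrary. Suppose that the non-atomic part of $\mu$ gives mass zero to every Lipschitz hypersurface. Then, for every $\eta$, the nearest witness classifier satisfies $A_1(f_n)\to A^*$ almost surely.

This covers all measures with a density, all discrete measures, their mixtures, and every measure on the line.

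## 5 Related Work

The regions $V_x^\kappa$ and neighborhood consistency are due to Bhattacharjee and Chaudhuri [5]. Chowdhury and Urner [7] independently propose a similar limit classifier and an adaptive robust loss. They prove that their data augmentation preserves the consistency in accuracy of $1$-nearest neighbor under deterministic labels. To our knowledge, no earlier work gives a distribution-free guarantee or a general lower bound for $\kappa_n\to1$.

The slack $1-\kappa$ resembles the tolerance parameter in robust PAC learning [3, 6]. That literature competes with a fixed hypothesis class on prescribed perturbation sets, whereas our regions depend on the unknown distribution. Zhang, Peng and Yang [14] obtain minimax rates for non-parametric classification under attacks of a given radius. They assume smoothness, a margin condition and a density bounded above and below.

Our significance test comes from Balsubramani, Dasgupta, Freund and Moran [4], who grow a ball around the query until its labels are significantly biased. Placing a net on a surrounding sphere and taking nearest points is Dudley's method for approximating convex sets [9]. The same geometry gives $O(\epsilon^{-(d-1)/2})$ representatives per cell in Euclidean approximate Voronoi diagrams [1, 2], and Lemma 14 is a version of that argument. Our addition is the sequential deletion, which combines the two ideas without any condition on the noise.

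The lower bound uses the second moment method for sparse mixtures, as in Ingster [11]. The use of Baire category to prove statistical inconsistency goes back at least to Freedman [10]. Lemma 19 is a standard cone argument from geometric measure theory; see [13, Chapter 15].

## A Proofs

**Notation.** Let $G^\sigma=\{x\in\mu^\sigma:\rho(x,F^\sigma)>0\}$. If $x\in\mu^\sigma\setminus G^\sigma$, then $\rho(z,F^\sigma)\le\|z-x\|$ for all $z$, so $V_x^\kappa=\{x\}$. If $x\in G^\sigma$ and $z\in V_x^\kappa$, then
$$\|z-x\|<\kappa\,\rho(z,F^\sigma)\qquad\text{and}\qquad\rho(z,F^\sigma)\ge\tfrac12\rho(x,F^\sigma).\tag{2}$$
The second inequality follows from the first by the triangle inequality.

For a $q$-pointed norm and $h\in H$, the convex function $t\mapsto\|e+th\|$ is minimized at $0$, so it is non-decreasing for $t\ge0$. Therefore
$$\|se+h\|\ge s(1+c_0t^q)\qquad\text{for }0<s\le1,\ \ 0\le t\le1,\ \ h\in H,\ \ \|h\|\ge t.\tag{3}$$

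### A.1 Proof of Theorem 4

**The support.** Let $e,H$ show that the norm is $2$-pointed, and take $h\in H$ with $\|h\|=1/4$. For $j\ge1$, let $h_j=\pm2^{-j}h$, with the sign chosen so that $\|e/2+h_j\|\le\|e/2-h_j\|$. Put $w_j=e+h_j$.

Let $\mu$ have mass $1/2$ at $0$ and mass $2^{-j-1}$ at $w_j$. Its support consists of these points and $e$. Set
$$\eta(0)=0,\qquad\eta(e)=\tfrac12,\qquad\eta(w_j)=\tfrac12-\beta_j,$$
where $\beta_j\in(0,2^{-j})$ will be chosen later. This distribution is tame, and $F^-=\{e\}$.

Let $z_j=(\frac12-\tau_j)e+h_j$, so that $\|z_j-w_j\|=\frac12+\tau_j$. By (3), $\|e/2+h_j\|>1/2$. We can therefore fix $\tau_j\in(0,1/4)$ with $\|z_j\|>\frac12+\tau_j$.

Every support point other than $0$ and $w_j$ differs from $w_j$ by a vector of $H$ of length at least $\|h_j\|/2$. By (3), there is $b_j\in(\frac12+\tau_j,1]$ such that all support points other than $w_j$ are at distance at least $b_j$ from $z_j$.

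The convex functions $t\mapsto\|te\pm h_j\|$ are smaller at $0$ than at $1/4$, so they strictly increase on $[1/4,\infty)$. Hence
$$\|z_j\|<\|e/2+h_j\|\le\|e/2-h_j\|<\|z_j-e\|.$$
Thus, for each $j$, we have $z_j\in V_0^{\kappa_n}$ for all large $n$.

**Nearest neighbors.** Suppose first that $k_n\ge cn$ infinitely often, for some $0<c\le 1$. Take two atoms of masses $c/4$ and $1-c/4$ with opposite deterministic labels. Along these $n$, the lighter atom is misclassified with probability tending to $1$. So we may assume that $k_n/n\to0$.

Let $T_{n,j}$ be the event that at least $k_n$ instances equal $w_j$, and that the $k_n$ selected as neighbors of $z_j$ have a positive label sum. This event forces $f_n(z_j)=+1$. Its probability depends on $\eta$ only through $\beta_j$, and is continuous in $\beta_j$.

A non-empty sum of fair signs is positive with probability at least $1/4$. So at $\beta_j=0$, we have $\Pr[T_{n,j}]\ge1/4-o(1)$. Choose $n_j\ge j$ for which this probability exceeds $1/5$ and $z_j\in V_0^{\kappa_{n_j}}$. Then choose $\beta_j>0$ so small that it still exceeds $1/5$.

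At every sample size $n_j$, the atom $0$ is in the failure set with probability above $1/5$. By (1), the loss in astuteness is then at least $1/2$. This proves part 1.

**Kernels.** Suppose that the classifier is $(\kappa_n)$-consistent on all tame distributions, and that $1-\kappa_n\le\gamma_n:=L/\log n$ along an infinite set of $n$. We work along this set and lower $\kappa_n$ to $1-\gamma_n$. Let $\psi_n(s)=-\log K(s/h_n)$, which is non-decreasing.

Fix $0<s\le1$ and $0<\epsilon<1$. Consider a negative atom of mass $\epsilon$ at $0$ and a positive atom of mass $1-\epsilon$ at $2se$, with deterministic labels. The point $s(1-\gamma_n)e$ lies in $V_0^{\kappa_n}$, so it is labeled $-1$ with probability tending to $1$. By the law of large numbers,
$$\liminf_n\,[\psi_n(s+s\gamma_n)-\psi_n(s-s\gamma_n)]\ge\log\frac{1-\epsilon}{\epsilon}.$$
As $\epsilon$ is arbitrary, $\psi_n(s+\gamma_n)-\psi_n(s-\gamma_n)\to\infty$.

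For $0<a<a'<b'<b\le1$ and large $n$,
$$\int_{a'}^{b'}[\psi_n(s+\gamma_n)-\psi_n(s-\gamma_n)]\,ds\le2\gamma_n[\psi_n(b)-\psi_n(a)].$$
The left side tends to infinity by Fatou's lemma. Hence $\psi_n(b)-\psi_n(a)=\omega(\log n)$, and so $nK(b/h_n)<K(a/h_n)$ for large $n$.

Return to the support constructed above, and take $a=\frac12+\tau_j$ and $b=b_j$. For large $n$, a positive sum of the labels at $w_j$ forces $f_n(z_j)=+1$. Use this event as $T_{n,j}$, and choose $n_j$ and $\beta_j$ as before. This contradicts consistency. ∎

### A.2 Proof of Theorem 6

Throughout, $n\ge2$ and $b_i=2\eta(x_i)-1$. Call a non-empty index set **tested** if it is a prefix of a sorted list in Definition 5, the index set of a cell, or a set $\{i:x_i=x\}$.

Let $\Omega_n$ be the event that all instances lie in the support and that every tested set satisfies
$$\Big|\sum_{i\in I}(y_i-b_i)\Big|<\sqrt{\lambda|I|}.\tag{4}$$
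The first three lemmas hold for every norm and every $d\ge1$.

**Lemma 11.** $\Pr[\Omega_n]\ge1-3n^{-2}$.

*Proof.* Condition on the instances, and fix a cube and a round $l$. The event that $I_1,\dots,I_{l-1}$ take given values depends only on the labels in those blocks. Given this event, the sorted list in round $l$ is fixed, and its labels are independent with their original laws.

By Hoeffding's inequality, each prefix violates (4) with probability at most $2\exp(-\lambda/2)=2n^{-6}$. There are at most $n^2$ cubes, $n$ rounds per cube and $n$ prefixes per round. There are at most $2n$ other tested sets, and they depend only on the instances. A union bound completes the proof. ∎

The next lemma shows that one well-placed witness is enough, wherever the others lie.

**Lemma 12.** Suppose that $\Omega_n$ holds and that $D=\rho(z,F^\sigma)$ exceeds the diameter of a cell. If $B^o(z,D)$ contains all the instances of some witness, then $f_n(z)=\sigma$.

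*Proof.* Both the cell of $z$ and the nearest witness lie in $B^o(z,D)$. So the significant set $I$ that determines $f_n(z)$ has all its instances in $\mu^\sigma$. By (4), $\sigma\sum_{i\in I}y_i>-\sqrt{\lambda|I|}$. Its sign must therefore be $\sigma$. ∎

The cells handle the points whose regions are trivial.

**Lemma 13.** Almost surely, for $\mu$-almost every $x\in\mu^\sigma$, we have $f_n(x)=\sigma$ for all large $n$.

*Proof.* Let $Q_j(x)$ be the cube of level $j$ containing $x$. By martingale convergence, for almost every $x$, the $\mu$-average of $\eta$ on $Q_j(x)$ tends to $\eta(x)$.

Inside a cube of level $0$, the cubes of level $j$ with mass below $j^{-2}2^{-jd}$ have total mass at most $j^{-2}$. By Borel–Cantelli, almost every $x$ satisfies
$$p_n:=\mu(Q_{j_n}(x))\ge j_n^{-2}n^{-1/4}\quad\text{for all large }n.$$

Fix $x\in\mu^\sigma$ with both properties, and note that $\sqrt{n\log n}=o(np_n)$. By Hoeffding's inequality and Borel–Cantelli, almost surely its cell contains $np_n(1+o(1))$ instances, with label sum $np_n(2\eta(x)-1+o(1))$. Since $np_n/\log n\to\infty$, the cell is eventually significant with sign $\sigma$. Fubini's theorem gives the claim. ∎

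We now turn to the non-trivial regions. Call a dyadic cube $Q$ of level at least $1$ **$\sigma$-deep** if $\rho(Q,F^\sigma)>8r_Q$. The $\sigma$-deep cubes form a countable cover of $G^\sigma$. For $\kappa<1$, put
$$m(\kappa)=\Big\lceil(2C_1)^{d-1}\big(C_0/(1-\kappa)\big)^{(d-1)/q}\Big\rceil.$$

**Lemma 14.** Let $Q$ be $\sigma$-deep, let $x\in Q\cap\mu^\sigma$, and let $z\in V_x^\kappa$. Then $D=\rho(z,F^\sigma)>4r_Q$, and for some $l\le m(\kappa)$,
$$Q\cap B(a_l,\|x-a_l\|)\subseteq B^o(z,D).$$

*Proof.* Write $r=r_Q$ and $m=m(\kappa)$. The bound $D>4r$ follows from (2). If $D=\infty$ or $\|z-c_Q\|\le3r$, then $Q\subseteq B^o(z,D)$, and any $l$ works.

Otherwise, the segment from $x$ to $z$ contains a point $w$ with $\|w-c_Q\|=2r$. Write $w-x=su$ and $z-w=tu$, where $\|u\|=1$ and $s,t\ge r$. Choose $l\le m$ such that $h=a_l-w$ satisfies $\|h\|\le2rC_1m^{-1/(d-1)}$. By smoothness and (2),
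$$\begin{aligned}\|a_l-x\|+\|z-a_l\|&=\|su+h\|+\|tu-h\|\\&\le s+t-2r+\|ru+h\|+\|ru-h\|\\&\le\|z-x\|+rC_0\|h/r\|^q\\&<\kappa D+(1-\kappa)r<D.\end{aligned}$$
The inclusion follows from the triangle inequality. ∎

The following finite-sample bound is the main step.

**Lemma 15.** Let $Q$ be $\sigma$-deep and let $m=m(\kappa)\le n$. Suppose that the level of $Q$ is at most $n$, and that cells have diameter at most $r_Q$. With probability at least $1-4n^{-2}$,
$$\nu(Q\cap E_\kappa(f_n))\le14\sqrt{\frac{m\log n}{n}}.$$

*Proof.* Let $I_1,\dots,I_m$ be the first $m$ blocks of $Q$. Put $t_l=\max_{i\in I_l}\|x_i-a_l\|$ if $I_l$ is significant, and $t_l=\infty$ otherwise. Define
$$U=Q\cap\bigcup_{l\le m}B^o(a_l,t_l).$$

*On $\Omega_n$, all failures in $Q$ lie in $U$.* Let $x\in(Q\cap\mu^\sigma)\setminus U$. For every $l\le m$, we have $t_l\le\|x-a_l\|$. So $I_l$ is a witness whose instances lie in $Q\cap B(a_l,\|x-a_l\|)$. Lemmas 14 and 12 give $f_n(z)=\sigma$ for every $z\in V_x^\kappa$.

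*On $\Omega_n$, the instances in $U$ carry little signal.* Suppose that $x_i\in Q$ and $\|x_i-a_l\|<t_l$. Then $i$ is deleted in round $l$ or earlier. So every instance in $U$ belongs to one of the first $m$ blocks.

No proper prefix of a block is significant, which gives $|\sum_{i\in I_l}y_i|\le\sqrt{\lambda|I_l|}+1$. Moreover, all $b_i$ with $x_i\in Q$ have sign $\sigma$. By (4), the disjointness of the blocks and Cauchy–Schwarz,
$$\sum_{i:x_i\in U}|b_i|\le\sum_{l\le m}\Big|\sum_{i\in I_l}b_i\Big|\le\sum_{l\le m}\big(2\sqrt{\lambda|I_l|}+1\big)\le2\sqrt{\lambda mn}+m\le9\sqrt{mn\log n}.$$

*From the sample to $\nu$.* Let $\mathcal U$ be the class of all sets of the same form as $U$, with arbitrary radii in $[0,\infty]$. The anchors are fixed, so $\mathcal U$ cuts at most $(n+1)^m$ subsets out of any $n$ points. Define
$$Z=\sup_{U'\in\mathcal U}\Big(\nu(U')-\frac1n\sum_{i:x_i\in U'}|b_i|\Big).$$
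Rational radii give the same supremum, so $Z$ is measurable.

Symmetrization and the bound on the Rademacher average of a finite class give
$$\mathbb EZ\le2\sqrt{2m\log(n+1)/n}\le4\sqrt{m\log n/n}.$$
Changing one instance changes $Z$ by at most $1/n$. By McDiarmid's inequality, $Z\le5\sqrt{m\log n/n}$ with probability at least $1-n^{-2}$. On this event and $\Omega_n$, we have $\nu(U)\le14\sqrt{m\log n/n}$. ∎

*Proof of Theorem 6.* Condition $(\star)$ gives $m(\kappa_n)\log n/n\to0$. By Lemma 15 and Borel–Cantelli, almost surely $\nu(Q\cap E_{\kappa_n}(f_n))\to0$ for every deep cube $Q$.

Finitely many deep cubes cover $G^+\cup G^-$ up to arbitrarily small measure. Hence the $\nu$-measure of the failures in $G^+\cup G^-$ tends to $0$. The remaining points of $\mu^+\cup\mu^-$ have trivial regions, so Lemma 13 and dominated convergence handle them. Thus $\nu(E_{\kappa_n}(f_n))\to0$ almost surely. The observation after (1) completes the proof. ∎

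### A.3 Proof of Theorem 7

We place a flat disc opposite a negative atom. A consistent learner must protect most of any positive region of the disc. We then hide small negative patches in such a region. If the learner protects even one of them, it loses the whole atom.

Let $e,H,c_0$ be as in Definition 3, and let
$$P=\{e+h:h\in H,\ \|h\|\le1/2\}.$$
Let $\mu$ put mass $1/2$ at $0$ and spread mass $1/2$ uniformly over $P$.

Let $\Theta$ be the set of continuous functions $\theta:P\to[-1/2,1/2]$ with $\theta(e)=0$. It is a complete metric space under the supremum norm. Each $\theta$ defines a tame distribution by $\eta(0)=0$ and $\eta=(1+\theta)/2$ on $P$. We write $\Pr_\theta$ for probabilities under it.

Suppose that $(\star)$ fails. Then there are $L>0$ and an infinite set $\mathcal N$ on which
$$1-\kappa_n\le\gamma_n:=L(\log n/n)^{q/(d-1)}.$$
Assume, for a contradiction, that some learner is $(\kappa_n)$-consistent for every $\theta\in\Theta$.

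Put $\delta_n=(4\gamma_n/c_0)^{1/q}$. After discarding finitely many $n$, we have $\gamma_n<1/12$ and $\delta_n\le1$ on $\mathcal N$. We lower $\kappa_n$ to $1-\gamma_n$ there. From now on $n\in\mathcal N$, and we often drop the subscript.

Since $P$ has dimension $d-1$, there is a constant $K_0$, depending only on $\mu$, the norm and $L$, such that
$$\mu(P\cap B(x,5\delta))\le K_0\frac{\log n}{n}\qquad\text{for all }x\in P.\tag{5}$$

**Lemma 16.** For each $n\in\mathcal N$, there is a continuous map $x\mapsto z_x$ on $P$ with the following properties.

1. If $\theta>0$ on $P\cap B(x,\delta)$, then $z_x\in V_x^\kappa$.
2. If $\theta<0$ on $P\cap B(x,\delta)$, then $z_x\in V_0^\kappa$.

*Proof.* The function $s\mapsto s-\kappa^2\|x-se\|$ is negative at $0$ and positive at $1$. It increases with slope at least $1-\kappa^2$. So it has a unique root $s\in(0,1)$, which is continuous in $x$. Set $z_x=x-se$. Then
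$$\|z_x-x\|=s,\qquad\|z_x\|=s/\kappa^2,\qquad\rho\big(z_x,P\setminus B(x,\delta)\big)\ge s(1+4\gamma)>s/\kappa^3.$$
The last two inequalities use (3) and $\kappa^3(1+4\gamma)\ge(1-3\gamma)(1+4\gamma)>1$.

In case 1, $F^+\subseteq\{0\}\cup(P\setminus B(x,\delta))$, so $\kappa\rho(z_x,F^+)=s/\kappa>s$. In case 2, $F^-\subseteq P\setminus B(x,\delta)$, so $\kappa\rho(z_x,F^-)>s/\kappa^2=\|z_x\|$. ∎

For an integer $N$, let $O_N$ be the set of $\theta\in\Theta$ with the following property. For some $n\in\mathcal N$ with $n\ge N$, there is a finite set $Z$, contained in the region $V_0^{\kappa_n}$ defined by $\theta$, such that
$$\Pr\nolimits_\theta[f_n(z)=+1\text{ for some }z\in Z]>\tfrac12.$$

**Lemma 17.** Each $O_N$ is open and dense in $\Theta$.

*Proof.* A point $z$ lies in $V_0^\kappa$ exactly when $\theta<0$ on the compact set $P\cap B(z,\|z\|/\kappa)$. This is an open condition on $\theta$. For fixed $n$, the law of the sample is continuous in $\theta$ in total variation. Hence $O_N$ is open.

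For density, fix $\theta\in\Theta$ and put $K_1=2K_0+1$. Let $\beta\in(0,1/2)$ be any number small enough that
$$K_1\log\frac{1+\beta}{1-\beta}\le\frac1{16}.\tag{6}$$
We will find a member of $O_N$ within $4\beta$ of $\theta$.

*Step 1: a positive region.* Since $\theta(e)=0$, there are $w\in P$ and $r>0$ such that $e\notin B(w,3r)$ and $|\theta|\le\beta$ on $P\cap B(w,3r)$. Interpolating with a continuous cutoff gives $\theta_0\in\Theta$ that equals $\beta$ on $P\cap B(w,2r)$ and satisfies $\|\theta_0-\theta\|_\infty\le2\beta$.

Let $W=P\cap B(w,r)$, which has positive mass. We keep $\theta_0$ fixed and let $n\to\infty$ in $\mathcal N$, so we may assume that $2\delta\le r$.

*Step 2: points that the learner protects.* By Lemma 16(1) and consistency under $\theta_0$,
$$\int_W\Pr\nolimits_{\theta_0}[f_n(z_x)=-1]\,d\mu(x)\le\mathbb E_{\theta_0}\,\mu(E_\kappa(f_n))\to0.$$
So the integrand is at most $1/10$ on a subset of $W$ of mass $\mu(W)-o(1)$. By (5), for large $n$ we can greedily choose $M=\lceil\sqrt n\rceil$ points $\xi_1,\dots,\xi_M$ in this subset with pairwise distances above $5\delta$. These points do not depend on the sample.

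Let $J=\{j:f_n(z_{\xi_j})=+1\}$. Markov's inequality gives
$$\Pr\nolimits_{\theta_0}[|J|\ge M/2]\ge4/5.\tag{7}$$

*Step 3: random negative patches.* The patches $P_j=P\cap B(\xi_j,2\delta)$ are disjoint, and $\theta_0=\beta$ on each. Take continuous functions $\phi_j:P\to[0,1]$ that equal $1$ on $P\cap B(\xi_j,\delta)$ and vanish outside $P_j$. For $\zeta\in\{0,1\}^M$, put
$$\theta_\zeta=\theta_0-2\beta\sum_j\zeta_j\phi_j.$$
Then $\theta_\zeta\in\Theta$ and $\|\theta_\zeta-\theta\|_\infty\le4\beta$.

Consider the *mixture* in which the $\zeta_j$ are independent Bernoulli variables of mean $\pi=n^{-3/8}$, and the sample is then drawn under $\theta_\zeta$. The instances have law $\mu^n$ whatever $\zeta$ is. By (5) and Chernoff's bound, with probability at least $1-M/n$ every patch contains at most $K_1\log n$ instances.

Condition on such instances, and define
$$L_j=\prod_{i:x_i\in P_j}\frac{1+y_i\beta(1-2\phi_j(x_i))}{1+y_i\beta}.$$
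By (6), $n^{-1/16}\le L_j\le n^{1/16}$. Under $\theta_0$, the $L_j$ are conditionally independent with mean $1$. The likelihood ratio of the labels under the mixture, relative to $\theta_0$, is $\Lambda=\prod_j(1-\pi+\pi L_j)$. Hence, conditionally,
$$\mathbb E_{\theta_0}(\Lambda-1)^2=\prod_j(1+\pi^2\operatorname{Var}L_j)-1\le(1+n^{-5/8})^M-1\to0.$$
So the two laws of the sample are at total variation distance $o(1)$. By (7), the mixture gives $|J|\ge M/2$ with probability at least $4/5-o(1)$.

*Step 4: the learner protects a negative patch.* Under the mixture, condition on the whole sample and on the learner's randomness. Then $J$ is fixed. By Bayes' rule, the $\zeta_j$ are independent with means $\pi L_j/(1-\pi+\pi L_j)$. For instances as in Step 3, these means are at least $\frac12n^{-7/16}$.

If $|J|\ge M/2$, the conditional probability that $\zeta_j=0$ for all $j\in J$ is therefore at most $\exp(-n^{1/16}/4)$. It follows that, with probability at least $4/5-o(1)$, some $j\in J$ has $\zeta_j=1$.

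Take $n\ge N$ so large that this probability exceeds $1/2$. By averaging, it exceeds $1/2$ under $\theta_\zeta$ for some fixed $\zeta$. By Lemma 16(2), the set $Z=\{z_{\xi_j}:\zeta_j=1\}$ lies in the region $V_0^\kappa$ defined by $\theta_\zeta$. Thus $\theta_\zeta\in O_N$. ∎

*Proof of Theorem 7.* By Baire's theorem, some $\theta$ lies in every $O_N$. For this $\theta$ and infinitely many $n$, the atom $0$ belongs to $E_{\kappa_n}(f_n)$ with probability above $1/2$. By (1), $A^*-A_{\kappa_n}(f_n)\ge1/2$ on that event. This contradicts the assumed consistency. ∎

### A.4 Proof of Proposition 9

Continuity gives $G^\sigma=\mu^\sigma$, so the deep cubes cover the support. Fix a $\sigma$-deep cube $Q$, let $m=m(\kappa_n)$, and draw a test point $x\sim\mu$.

For $l\le m$, consider the event that $x\in Q$ and $x$ is strictly closer to $a_l$ than every training instance in $Q$. At most one of the $n+1$ points can be the unique closest point to $a_l$ among those in $Q$. By exchangeability, the event has probability at most $1/(n+1)$.

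Suppose that $x\in Q$ and none of these $m$ events occurs. For each $z\in V_x^{\kappa_n}$, Lemma 14 places a training instance in $B^o(z,\rho(z,F^\sigma))$. The nearest neighbor of $z$ then lies in $\mu^\sigma$ and has label $\sigma$. Hence
$$\mathbb E\,\mu(Q\cap E_{\kappa_n}(f_n))\le\frac{m}{n+1}\to0.$$
Finitely many deep cubes cover all but an arbitrarily small mass, so (1) gives the claim. ∎

### A.5 Proof of Theorem 10

Call $x\in\operatorname{supp}(\mu)$ **exposed** if $B^o(x+su,s)$ misses the support for some unit vector $u$ and some $s>0$. By Lemma 19 and the hypothesis, $\mu$-almost every point is either an atom or not exposed.

Almost surely, the conclusion of Lemma 13 holds, and so do the following.

- The event $\Omega_n$ holds for all large $n$, by Lemma 11.
- Each atom in $\mu^+\cup\mu^-$ gives a witness for all large $n$, by the strong law.
- Each dyadic cube $Q$ of level at least $1$ with $\int_Q(2\eta-1)\,d\mu\ne0$ contains a witness for all large $n$. Indeed, its whole index set is eventually significant, and then so is its first block.

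Fix such a sample sequence. By dominated convergence and (1), it suffices to show that almost every $x\in\mu^\sigma$ lies outside $E_1(f_n)$ for all large $n$. Lemma 13 handles $x\notin G^\sigma$.

Let $x\in G^\sigma$ and put $s=\min(1,\rho(x,F^\sigma)/4)$. By (2), every $z\in V_x^1$ satisfies $D_z:=\rho(z,F^\sigma)\ge2s$ and $\|z-x\|<D_z$. By Lemma 12, it is enough to show that, for all large $n$, every such ball $B^o(z,D_z)$ contains a witness. If $x$ is an atom, its own witness works.

Suppose instead that $x$ is not exposed. Given $z\in V_x^1$, let $u$ be the unit vector from $x$ toward $z$, or any unit vector if $z=x$. Then
$$B^o(x+su,s)\subseteq B^o\big(z,\max(\|z-x\|,2s)\big)\subseteq B^o(z,D_z).$$

For every unit vector $u$, the ball $B^o(x+su,s)$ meets the support. So it contains the closure of a dyadic cube of positive mass and level at least $1$. The same cube works for all unit vectors near $u$. By compactness of the unit sphere, finitely many cubes work for all $u$.

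These cubes lie in $B^o(x,2s)$, which misses $F^\sigma$. The integral of $2\eta-1$ over each is therefore non-zero. For all large $n$, each of them contains a witness, as required. ∎

## B Useful Technical Lemmas

**Lemma 18.** Let $d\ge2$.

1. Every norm is $1$-smooth and $2$-pointed.
2. The $\ell_p$ norm is $q$-smooth and $q$-pointed, with $q$ as in Corollary 8.
3. Every norm admits a sequence $u_1,u_2,\dots$ as in Section 4.1.

*Proof.* (1) The triangle inequality gives $1$-smoothness. Let $e$ maximize the Euclidean length $|\cdot|$ on the unit ball, and let $H=e^\perp$. For $h\in H$,
$$\|e+h\|\ge|e+h|/|e|=\sqrt{1+|h|^2/|e|^2}.$$
Equivalence of norms now gives $2$-pointedness.

(2) For $1\le p<\infty$, the modulus of smoothness of $\ell_p$ has power type $\min(p,2)$ [12]. This is the smoothness inequality of Definition 3. Part 1 gives smoothness for $p=\infty$ and pointedness for $2\le p<\infty$.

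For $1\le p<2$, let $e$ be a coordinate vector and let $H=e^\perp$. For $h\in H$ with $\|h\|\le1$, concavity gives
$$\|e+h\|=(1+\|h\|^p)^{1/p}\ge1+(2^{1/p}-1)\|h\|^p.$$
For $p=\infty$, let $e=(1,\dots,1)$ and $H=\{h:\sum_ih_i=0\}$. Then $\|e+h\|\ge1+\max_ih_i\ge1+\|h\|/(d-1)$.

(3) Choose each $u_{m+1}$ as far as possible from $u_1,\dots,u_m$, and let $\epsilon_m\le2$ be its distance from them. Every unit vector is within $\epsilon_m$ of $u_1,\dots,u_m$, and these points are $\epsilon_m$-separated.

The open balls of radius $\epsilon_m/2$ around them are disjoint and lie in a shell of volume $O(\epsilon_m)$. Thus $m\epsilon_m^d=O(\epsilon_m)$, which gives $\epsilon_m=O(m^{-1/(d-1)})$. ∎

**Lemma 19.** The exposed points of $\operatorname{supp}(\mu)$ are covered by countably many Lipschitz hypersurfaces.

*Proof.* Fix a finite $\frac12$-net of the unit sphere. For $u_0$ in the net and an integer $k\ge1$, consider the points exposed by some pair $(u,s)$ with $\|u-u_0\|\le1/2$ and $s\ge1/k$. Split this set into countably many pieces of diameter at most $1/(2k)$.

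Let $x,x'$ lie in one piece. Write $x'-x=h+\tau u_0$ with $h\in u_0^\perp$, swapping the points if necessary so that $\tau\ge0$. Suppose that $\|h\|<\tau/2$. Then $\tau<2\|x'-x\|\le1/k$. For the pair $(u,s)$ exposing $x$, we obtain
$$\|x'-x-su\|\le\|h\|+\tau\|u_0-u\|+(s-\tau)<s.$$
This is impossible, since $x'$ lies in the support.

Hence $\tau\le2\|h\|$. Each piece is therefore the graph of a Lipschitz function on a subset of $u_0^\perp$. Such a function extends to a Lipschitz function on the whole hyperplane. ∎
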